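# Separation Logic with Set Data Constraints and Symbolic Difference Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gao, Chen and Wu introduced a separation logic whose linearly compositional list predicates carry difference-bound constraints on sets of integers. Every bound in that logic is a numeral. We let the bounds be integer parameters, which a formula may relate to data values and to list lengths. We retain their other conditions on predicates, and assume that each set parameter is updated by exactly one set equation and that cells store only numerals or extrema used in the rule. We show that satisfiability is decidable if the parameters bound the distances between successive set elements only from below, or only from above. Each of the two cases is TOWER-complete, and is hard already for one fixed predicate for sorted lists. Two-sided bounds lead to undecidability. The decision procedure rests on a short-run theorem for automata whose timing bounds are computed by the run itself.

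## 1 Introduction

Separation logic with inductive definitions (SLID) describes linked data structures, and data constraints in the definitions describe what the structures hold. Gao, Chen and Wu [8] added *difference-bound set constraints* ($\mathcal{DBS}$) to the linearly compositional predicates of [11]. Their logic can say that a list stores the set $S$ in increasing order, and that neighbouring values differ by exactly 1, by at least 8, or by at most 100.

In a program such numbers are often variables. An allocator keeps addresses at least one chunk size apart, and a monitor records a heartbeat at least once per timeout. The logic of [8] cannot express this, since its bounds are numerals and its static parameters are locations. We ask what happens to satisfiability when *the difference bounds are static parameters*.

The extension is nonlinear: if $n+1$ values lie at least $d$ apart, they span at least $nd$. Nor can one simply give $d$ its most permissive value, because the formula may tie $d$ to the length or the span of the very list that $d$ constrains.

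*Main contributions.* All results concern predicates satisfying conditions **C1**–**C7** of Section 3.

Our *first* contribution is that satisfiability is decidable, in TOWER, when all symbolic bounds on successive elements are lower bounds, and also when all are upper bounds. Any number of parameters is allowed, with arbitrary linear constraints between parameters, data values and lengths. We reduce the problem to *block automata*, in which the total weight of a run determines how long certain stretches of that run must or may last.

Our *second* contribution is a matching lower bound. Each of the two cases is TOWER-hard for a single predicate, a sorted list segment with a length and one symbolic bound. The same predicate with a two-sided bound has an undecidable satisfiability problem. These lower bounds need symbolic parameters, and say nothing about the original logic of [8].

*Related work.* The treatment of the heap in Section 4 is that of [8,11]. Block automata without clocks are essentially the Parikh automata of Klaedtke and Rueß [13].

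Difference-bound loops over integers with symbolic bounds were studied by Bozga, Iosif and Lakhnech [2]. They proved reachability decidable for one loop and undecidable for several, and our undecidability proof follows theirs in using Hilbert's tenth problem. Existential linear arithmetic with multiplication by a single parameter is NP-complete [14].

Separating lower-bound from upper-bound parameters is the idea behind L/U parametric timed automata [12]. Bozzelli and La Torre [3] showed that their emptiness problem stays PSPACE-complete under linear constraints that do not mix the two kinds of parameter. Those constraints mention the parameters alone. Ours also mention the duration of the run and its numbers of transitions, and this makes the problem nonelementary.

One-sided multiplication has also been studied in arithmetic. Linear constraints with inequalities $x\le yz$ are decidable in NEXPTIME [9], and were recently shown NEXPTIME-complete [18]. The variants with $x\le y^2$, or with $x\ge y^2$, are NP-complete [16]. Our two logics express $x\le yz$ and $x\ge yz$ respectively, and also allow monadic second-order conditions on the sets witnessing these inequalities. We know of no earlier decision procedure for this combination.

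Three techniques are borrowed. We use the Steinitz lemma as in [6]. Storing a counter as an offset within a period comes from parametric timed automata [1]. Excluding one-sided errors by a final count, and iterating a gadget that enlarges a ratio, follow the nonelementary lower bound for Petri nets [5]. Our gadget is a different one, based on the Chinese remainder theorem.

## 2 Logics for sets

Set variables range over finite subsets of $\mathbb Z$. The terms $\min(\emptyset)$ and $\max(\emptyset)$ are undefined, and an atom containing an undefined term is false. A *gap* of a set is the difference $b-a$ of two successive elements $a<b$. Throughout, ${\bowtie}\in\{\ge,\le\}$, and an equality of integers abbreviates two inequalities.

Let $\exp_0(n)=n$ and $\exp_{h+1}(n)=2^{\exp_h(n)}$. TOWER is the class of problems decidable in time $\exp_{e(n)}(2)$ for some elementary function $e$. Hardness refers to elementary reductions [17].

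**Definition 1 (Symbolic difference-bound set constraints).** Formulae of $\mathcal{SDBS}$ are given by
$$
\begin{aligned}
\varphi&::= S=S'\cup T_s \mid T_i\bowtie T_i+t \mid \varphi\wedge\varphi,\\
T_s&::=\emptyset\mid\{T_i\}\mid T_s\cup T_s,\qquad T_i::=\min(S)\mid\max(S),
\end{aligned}
$$
where $t$ is a linear term over integer variables.

The logic $\mathcal{DBS}$ is the case where every $t$ is a numeral. We shall express iterates of $\mathcal{SDBS}$ relations in the following logic.

**Definition 2 (Gap constraints).** Formulae of $\mathcal G_\bowtie$ are built with $\wedge$, $\vee$ and existential quantifiers from:

- *regular constraints*, that is, weak monadic second-order formulae over $(\mathbb Z,<)$;
- linear inequalities over integer variables;
- cardinality atoms $x=|S|$;
- atoms $\mathsf{gap}_\bowtie(S,t)$, meaning that every gap $g$ of $S$ satisfies $g\bowtie t$.

A valuation, together with an interval containing all its values, determines a word: the letter at a position lists the variables that equal or contain it. The words of the models of a regular constraint of length $n$ form a regular language, and an automaton for it is computable in time $\exp_{O(n)}(2)$. This is the Büchi–Elgot theorem [4,7], after folding $\mathbb Z$ at the left end of the interval.

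A gap atom of either kind whose bound is a numeral is a regular constraint. As in [8], $\mathcal{PS}$ denotes the quantifier-free logic with set operations, singletons, $\min$, $\max$ and linear arithmetic. It embeds in $\mathcal G_\bowtie$: distinguish which extrema are defined, and name those by integer variables.

## 3 Linearly compositional SLID with symbolic bounds

A predicate has source parameters $E,\vec\alpha$ and destination parameters $F,\vec\beta$ of matching types, each a location or a set. It also has static location parameters $\vec\xi$ and, unlike in [8], static *integer* parameters $\vec d$. Its rules are
$$
\begin{aligned}
P(E,\vec\alpha;F,\vec\beta;\vec\xi,\vec d)&::= E=F\wedge\vec\alpha=\vec\beta\wedge\mathtt{emp},\\
P(E,\vec\alpha;F,\vec\beta;\vec\xi,\vec d)&::=\exists\vec X\exists\vec S.\ \varphi\wedge E\mapsto(\rho)\ast P(Y,\vec\gamma;F,\vec\beta;\vec\xi,\vec d).
\end{aligned}
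$$
Here $\vec X$ are location variables, $\vec S$ are set variables, and $\rho$ lists the fields of the cell $E$. We require the following.

- **C1.** $F$ and $\vec\beta$ occur in neither $\varphi$ nor $\rho$.
- **C2.** $\varphi$ is an $\mathcal{SDBS}$ formula whose linear terms are over $\vec d$.
- **C3.** The set variables of each atom of $\varphi$ belong to one pair $\{\alpha_i,\gamma_i\}$.
- **C4.** No variable is repeated within the recursive call, or within $\rho$.
- **C5.** The location variables of $\vec\alpha,\vec\xi,\vec X$ all occur in $\rho$.
- **C6.** $Y\in\vec X$ and $\vec\gamma\subseteq\{E\}\cup\vec X\cup\vec S$.
- **C7.** For each set parameter $\alpha_i$, the formula $\varphi$ has exactly one set equation, either $\alpha_i=\gamma_i\cup T_s$ or $\gamma_i=\alpha_i\cup T_s$. Each data field of $\rho$ holds a numeral or an extremum occurring in $\varphi$.

Apart from $\vec d$, conditions **C1**–**C6** are those of [8]. The first half of **C7** is the form assumed in [8, Section 5], and the second half ensures that stored values are defined. All example predicates defined in [8] satisfy **C7**.

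A formula of $\mathsf{SLID}^{\sf sym}[P]$ has the form $\Pi\wedge\Delta\wedge\Sigma$. Here $\Pi$ is a conjunction of equalities and disequalities of locations, $\Delta$ is a $\mathcal{PS}$ formula, and $\Sigma$ is a separating conjunction of $P$-atoms and points-to atoms with the fields of $P$. The integer arguments of $P$-atoms are variables, which may also occur in $\Delta$. We use the usual precise semantics, with infinitely many locations.

A *step atom* of $\varphi$ compares $\min(\alpha_i)$ with $\min(\gamma_i)$, or $\max(\alpha_i)$ with $\max(\gamma_i)$. The set equation fixes the order of these two numbers. A step atom can therefore be written as $g\ge t$ or $g\le t$, where $g\ge0$ is the distance between them.

**Definition 3.** $P$ is an *L-predicate* if $t$ is a numeral in every step atom $g\le t$. It is a *U-predicate* if $t$ is a numeral in every step atom $g\ge t$.

Atoms that are not step atoms may use $\vec d$ without restriction.

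*Example 1.* The predicate $\mathit{seg}_\bowtie(E,S,N;F,S',N';d)$ has the inductive rule
$$
\begin{aligned}
\exists X,S'',N''.\ & S=S''\cup\{\min(S)\}\wedge\min(S'')\ge\min(S)+1\wedge\min(S'')\bowtie\min(S)+d\\
&\wedge N=N''\cup\{\max(N)\}\wedge\max(N'')=\max(N)-1\\
&\wedge E\mapsto((\mathtt{next},X),(\mathtt{data},\min(S)))\ast \mathit{seg}_\bowtie(X,S'',N'';F,S',N';d).
\end{aligned}
$$
It combines two examples of [8]: $S$ holds the sorted data, and $N$ measures the length. Thus $\mathit{seg}_\ge$ is an L-predicate and $\mathit{seg}_\le$ is a U-predicate. Writing $=$ for $\bowtie$ gives a predicate $\mathit{seg}_=$, which is neither.

**Theorem 1.** *Satisfiability of $\mathsf{SLID}^{\sf sym}[P]$ is in TOWER when $P$, given as part of the input, is an L-predicate or a U-predicate satisfying **C1**–**C7**.*

**Theorem 2.** *Satisfiability of $\mathsf{SLID}^{\sf sym}[P]$ is TOWER-hard for $P=\mathit{seg}_\ge$ and for $P=\mathit{seg}_\le$. It is undecidable for $P=\mathit{seg}_=$.*

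Sections 4–6 prove Theorem 1, and Section 7 proves Theorem 2.

## 4 Satisfiability of $\mathsf{SLID}^{\sf sym}[P]$

For fixed $\vec d$, the formula $\varphi$ defines a binary relation on tuples of sets. Let $\varphi^{(n)}$ be its $n$-fold composition, with $\varphi^{(0)}$ the identity.

Given $\phi=\Pi\wedge\Delta\wedge\Sigma$, introduce for each predicate atom $a$ a variable $n_a\ge0$ for its number of cells. A points-to atom *names* its root. A predicate atom with $n_a\ge1$ names its root and, if $\gamma_j=E$ for some $j$, also its argument for $\beta_j$, which is then its last cell.

Reading locations as integers, let $\mathsf{Abs}(\phi)$ state that:

1. $\Pi$ and $\Delta$ hold, and the data terms of the points-to atoms are defined;
2. the set and integer arguments of each predicate atom $a$ satisfy $\varphi^{(n_a)}$;
3. if $n_a=0$, the source and destination arguments of $a$ agree;
4. if $a$ names a last cell, that cell equals its root exactly when $n_a=1$;
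5. cells named by different atoms are different.

**Proposition 1.** *The formulae $\phi$ and $\mathsf{Abs}(\phi)$ are equisatisfiable.*

*Proof.* A model of $\phi$ satisfies 1–5. Conversely, unfold each atom $a$ exactly $n_a$ times, taking the sets from item 2 and placing unnamed cells at fresh locations. The inductive rule has no pure formula. By **C4** and **C6**, the source location arguments of the recursive call, other than $E$, are distinct existential variables. In the last step they can therefore be given the destination values. The stored data are defined by **C7**, and the cells are distinct by items 4 and 5. ∎

## 5 Transitive closure of symbolic difference-bound set relations

**Proposition 2.** *The relation $\varphi^{(n)}$, with $n$ and $\vec d$ as free variables, is definable in $\mathcal G_\ge$ for an L-predicate, and in $\mathcal G_\le$ for a U-predicate. The definition is computable in elementary time.*

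*Proof.* By **C3** it suffices to treat each pair of set variables separately, using the same $n$. Passing to the converse relation if necessary, assume that the set equation is $S=S'\cup T_s$. If $T_s$ contains no singleton, then $\varphi^{(n)}=\varphi$ for $n\ge1$. So assume that it contains one. In a chain $A_0\supseteq\dots\supseteq A_n$ of $\varphi$-steps, only $A_n$ can then be empty.

Let $\psi$ be the conjunction of the set equation, the step atoms and $S'\ne\emptyset$. Every other atom of $\varphi$ either compares a term with itself or bounds a maximum minus a minimum. The latter difference is nonincreasing along the chain. Such an atom therefore holds at every step if it holds at the first and the last. For $n\ge2$ this gives
$$
\varphi^{(n)}(S,S')\iff\exists U,V.\ \varphi(S,U)\wedge\psi^{(n-2)}(U,V)\wedge\varphi(V,S'),
$$
where the last conjunct implies $V\neq\emptyset$.

Put $L=\{u\in U: u\le\min(V)\}$ and $R=\{u\in U:u\ge\max(V)\}$. Let $I_L$ be the set of distances $g$ allowed by the step atoms on minima. If $\{\min(S)\}$ does not occur in $T_s$, add the restriction $g\le0$. Define $I_R$ in the same way from the maxima.

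We claim that $\psi^{(r)}(U,V)$ holds exactly when $U=L\cup V\cup R$ and, for both $Z=L$ and $Z=R$:

- every gap of $Z$ lies in $I_Z$;
- either $|Z|-1=r$, or $|Z|-1<r$ and $0\in I_Z$.

A $\psi$-step removes at most one element at each end, and removes the minimum only if $\{\min(S)\}$ occurs in $T_s$. Hence the successive minima enumerate $L$, with repetitions only if $0\in I_L$. The maxima enumerate $R$ likewise. This proves necessity. Conversely, choose such enumerations $a_0\le\dots\le a_r$ of $L$ and $b_0\ge\dots\ge b_r$ of $R$. The sets $U\cap[a_j,b_j]$ form the required chain.

The first item is a conjunction of gap atoms. By Definition 3, those of the unwanted kind have numerals as bounds, so they are regular constraints. ∎

*Remark.* The cardinalities matter even without parameters. For
$$S=S'\cup\{\min(S),\max(S)\}\wedge\min(S)<\min(S')\wedge\max(S')<\max(S),$$
the closure formula in Subcase IV(ii) of the arXiv version of [8] accepts the pair $(\{1,\dots,8\},\{4\})$. This pair is not in the closure, since every step removes one element at each end. We therefore do not rely on that formula.

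## 6 Satisfiability of gap constraints

We proceed in three steps. Step I translates formulae to automata. Step II finds a clock that can be removed. Step III bounds the shortest accepting run by induction on the number of clocks.

### Step I. Block automata

**Definition 4.** A *block automaton* is a finite directed graph with an initial and a final state, together with sets of states $Q_1,\dots,Q_m$ called *clocks*. Each edge has a *duration* in $\{0,1\}$ and a *weight* in $\mathbb Z^k$, where $k\ge m$. The initial and final states lie in no $Q_i$, and every edge entering or leaving some $Q_i$ has duration 0.

The *size* is the least $s\ge2$ that bounds $k$, the number of states and the absolute values of all weight entries. A *run* $\pi$ is a path from the initial to the final state. Its *length* is its number of edges, $w(\pi)$ is its total weight, and $d_i=d_i(\pi)$ is the $i$-th coordinate of $w(\pi)$.

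An *$i$-block* is a maximal subpath whose states lie in $Q_i$. The run is *$\bowtie$-accepting* if $w(\pi)\ge0$ and, for all $i\le m$, every $i$-block has duration $\bowtie d_i(\pi)$.

**Lemma 1.** *From a $\mathcal G_\bowtie$ formula of length $n$ one can compute, in time $\exp_{O(n)}(2)$, finitely many block automata with at most $n$ clocks each. The formula is satisfiable iff one of them has a $\bowtie$-accepting run. If the regular constraints come from a fixed finite list, the time is elementary.*

The construction is in Appendix A.

We shall repeatedly decompose runs as follows. Cut a run into consecutive *pieces*. Within each piece, split at the first visit to each state, and delete simple cycles from each part until it is a simple path. What remains is the *skeleton* of the piece. It has at most $s^2$ edges, and it has the same endpoints and visits the same states as the piece. Any selection of the deleted cycles can therefore be put back.

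Let
$$b(s)=2s^5(2s^3+1)^s,\qquad B(s)=12s\,b(s).$$

**Lemma 2.** *Let a run $\pi$ with $w(\pi)\ge0$ be cut into $p$ pieces, and let more than $b(s)(p+d_1+\dots+d_m)$ of its edge occurrences be coloured. Then some family $\Theta$ of deleted cycles contains a coloured edge and has a total weight $u$ with*
$$0\le u\le w(\pi),\qquad u_1=\dots=u_m=0.$$

*Proof.* Put $D=d_1+\dots+d_m$. Collect the weights of all deleted cycles and, for each $j>m$, add $w_j(\pi)$ copies of the negative unit vector $-e_j$. The sum of this collection is $(d_1,\dots,d_m,0,\dots,0)$ minus the weight of the skeletons, so it has $\ell_1$-norm at most $D+ps^4$. Add at most that many signed unit vectors, called *corrections*, to make the sum zero. Partition the collection into minimal nonempty zero-sum families.

The Steinitz lemma [10] says that vectors of norm at most $M$ in $\mathbb R^k$ with sum zero can be ordered so that all partial sums have norm at most $kM$. Our vectors have $\ell_\infty$-norm at most $s^2$, and in a minimal family the nonempty partial sums are distinct. Each family thus has at most $C=(2s^3+1)^s$ members.

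The skeletons and the families containing a correction account for at most
$$ps^2+sC(D+ps^4)\le b(s)(p+D)$$
edges. Some coloured edge therefore lies on a cycle of a family without corrections. Let $\Theta$ consist of the cycles of that family. ∎

### Step II. Finding a tame clock

For a $\ge$-accepting run, let $n_i$ be the number of $i$-blocks. For a $\le$-accepting run, let $n_i$ be the least number of pieces of duration at most $d_i$ into which the run can be cut at states outside $Q_i$. This number is finite if $d_i\ge1$, as one sees by cutting at every such state. In both cases, call clock $i$ *$B$-tame* if $d_i\le B$ or $n_i\le B$.

**Lemma 3.** *Let $\mathcal A$ have size $s$ and $m$ clocks, and let $\pi$ be a $\bowtie$-accepting run with a $B$-tame clock. There is an automaton $\mathcal A'$ with $m-1$ clocks and size polynomial in $s+B$ that has a $\bowtie$-accepting run. Every such run projects to a $\bowtie$-accepting run of $\mathcal A$ that is no longer and visits all states of $\pi$.*

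A small $d_i$ is stored in the states, and a small $n_i$ is handled by $n_i$ new coordinates. Appendix A gives the details.

If no clock is tame, some product $n_id_i$ is much larger than all the numbers $n_j$ and $d_j$, and Lemma 2 applies. For upper bounds we remove the cycles that it provides.

**Lemma 4.** *If $m\ge1$, a shortest $\le$-accepting run has a $B(s)$-tame clock.*

*Proof.* Suppose that all $d_j$ and $n_j$ exceed $B=B(s)$. Let $H$ be the largest of them, and let it belong to clock $i$. Fix an optimal cutting for each clock. Two neighbouring pieces of the cutting for $i$ have total duration above $d_i$, since otherwise they could be merged. The length of the run is thus at least
$$\lfloor n_i/2\rfloor d_i\ge n_id_i/3>BH/3\ge 2mH\,b(s).$$

The common refinement of the $m$ cuttings has at most $mH$ pieces, and $\sum_j d_j\le mH$. Colour every edge, apply Lemma 2, and put back all cycles except those of $\Theta$.

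The new run is shorter, has nonnegative weight, and has the same $d_1,\dots,d_m$. All cut points survive, and no piece gains duration. Each $j$-block lies within a piece of the cutting for $j$, so it lasts at most $d_j$. The new run is accepting, a contradiction. ∎

For lower bounds, removing cycles could make blocks too short. We use the cycles in the opposite direction. They show that a block can be lengthened at will, so that its duration need not be checked.

**Lemma 5.** *Let $\mathcal A$ have size $s$, $m\ge1$ clocks and a $\ge$-accepting run. Put $\hat s=3^ss$. There are an automaton $\mathcal B$ with $m$ clocks and size at most $\hat s$, and a $\ge$-accepting run $\pi$ of $\mathcal B$, such that:*

1. *some clock is $B(\hat s)$-tame in $\pi$;*
2. *for every $\ge$-accepting run of $\mathcal B$ visiting all states of $\pi$, the automaton $\mathcal A$ has a $\ge$-accepting run with the same $d_1,\dots,d_m$.*

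*Proof.* In this proof, "accepting" means $\ge$-accepting.

**Cores.** A block is long enough iff some part of it is. We build an automaton $\hat{\mathcal A}$ that selects such a part. Its states are the states $q$ of $\mathcal A$ together with a *phase* in $\{\mathsf{pre},\mathsf{core},\mathsf{post}\}$ for each $i$ with $q\in Q_i$.

An edge of $\mathcal A$ enters $Q_i$ in phase $\mathsf{pre}$, may leave it only in phase $\mathsf{post}$, and otherwise preserves phases. New edges of duration and weight zero, called *switches*, change one phase from $\mathsf{pre}$ to $\mathsf{core}$, or from $\mathsf{core}$ to $\mathsf{post}$.

The $i$-th clock of $\hat{\mathcal A}$ consists of the states where $i$ has phase $\mathsf{core}$. We call its blocks *$i$-cores*. The accepting runs of $\mathcal A$ and of $\hat{\mathcal A}$ have the same set of weights.

**Extensions.** If $i$ has phase $\mathsf{core}$ in $q$, write $q[i{:}\mathsf{pre}]$ and $q[i{:}\mathsf{post}]$ for the states with that phase changed. We call this change *demoting* $i$. A *shortcut* is an edge $q[i{:}\mathsf{pre}]\to q[i{:}\mathsf{post}]$ of duration and weight zero.

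An *extension* is obtained by adding shortcuts to $\hat{\mathcal A}$, subject to a closure condition. If $j$ has phase $\mathsf{core}$ at both ends of an edge, then demoting $j$ to the same phase at both ends must give an edge of the same duration and weight. The automaton $\hat{\mathcal A}$ itself satisfies this condition. In any extension, only switches enter or leave cores.

Let $V$ be maximal under inclusion among the sets of states visited by accepting runs of $\hat{\mathcal A}$. Call an extension *sound* if, for each of its accepting runs $\sigma$ visiting all of $V$, some accepting run of $\hat{\mathcal A}$ has the same $d_1,\dots,d_m$ and visits all states of $\sigma$. Clearly $\hat{\mathcal A}$ is sound.

Among all sound extensions $\mathcal B$ and all their accepting runs $\pi$ visiting all of $V$, choose a pair with the fewest cores. By soundness and maximality, the set of states of $\pi$ is exactly $V$. Statement 2 follows.

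**A family of cycles.** Suppose that all $d_j$ and $n_j$ of $\pi$ exceed $B=B(\hat s)$. Let $H$ be the largest of them, and let it belong to clock $i$.

Fix one visit of $\pi$ to each state of $V$, and call an $i$-core *free* if it contains none of these visits. There are at least $n_i-\hat s\ge n_i/2$ free $i$-cores. Colour their edges of duration 1. The number of coloured edges is at least
$$n_id_i/2>BH/2\ge 6mH\,b(\hat s).$$

Cut $\pi$ just before and just after each switch. This gives at most $4mH+1\le5mH$ pieces, and $\sum_jd_j\le mH$. Lemma 2 yields a family $\Theta$ of total weight $u\ge0$ with $u_1=\dots=u_m=0$. Its cycles contain no switches, and their states lie in $V$. One cycle $\theta\in\Theta$ has positive duration and comes from a free $i$-core $\kappa$. Let $q$ be a state of $\theta$.

**A larger sound extension.** Let $\mathcal B'$ be $\mathcal B$ with the additional shortcuts $q'[i{:}\mathsf{pre}]\to q'[i{:}\mathsf{post}]$. Here $q'$ ranges over $q$ and all states obtained from it by demoting clocks other than $i$. This family is closed under demotion, so $\mathcal B'$ is an extension.

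Since $\theta$ has no switches, a clock in phase $\mathsf{core}$ at $q$ has that phase throughout $\theta$. By the closure condition, $\mathcal B$ contains a demoted copy $\theta'$ of $\theta$ through each $q'$.

Let $\sigma$ be an accepting run of $\mathcal B'$ visiting all of $V$, and put $D=d_i(\sigma)$. Treat each use of a new shortcut as follows.

- Replace it by the switch into $q'$, then $D$ turns of $\theta'$, then the switch out of $q'$.
- Insert $D$ turns of every other cycle of $\Theta$ at a visit to one of its states. Such visits exist because $\sigma$ visits all of $V$.

Each replacement adds $Du$ to the weight. The weight therefore stays nonnegative, and $d_1,\dots,d_m$ are unchanged. No existing core is split or shortened, and each new core is an $i$-core of duration at least $D$. We obtain an accepting run of $\mathcal B$ that visits all states of $\sigma$. As $\mathcal B$ is sound, so is $\mathcal B'$.

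**Contradiction.** The core $\kappa$ visits $q$. Demote $i$ to $\mathsf{pre}$ on the part of $\kappa$ up to that visit, and to $\mathsf{post}$ on the rest. Join the two parts by the new shortcut, and drop the two switches delimiting $\kappa$.

By the closure condition, this is a run of $\mathcal B'$. Its weight and the durations of all other cores are unchanged, so it is accepting. It still visits all of $V$, because $\kappa$ was free. It has one core fewer than $\pi$, contrary to the choice of $(\mathcal B,\pi)$. ∎

### Step III. Short runs

**Theorem 3.** *There is an elementary function $f$ with the following property. If a block automaton of size $s$ with $m$ clocks has a $\bowtie$-accepting run, then it has one of length at most $f^{2m+1}(s)$, where the exponent denotes iteration.*

*Proof.* We use induction on $m$. The function $f$ is increasing and large enough to dominate the finitely many elementary bounds below. None of them depends on $m$, since $m\le s$.

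Let $m=0$. If an accepting run has more than $b(s)$ edges, apply Lemma 2 with one piece and all edges coloured. Omitting $\Theta$ gives a shorter accepting run.

Let $m\ge1$. For $\le$, Lemmas 4 and 3 give an automaton of size at most $f(s)$ with $m-1$ clocks. The induction hypothesis gives a run of length at most $f^{2m}(s)$, which projects to $\mathcal A$.

For $\ge$, take $\mathcal B$ and $\pi$ from Lemma 5. By Lemma 3 and the induction hypothesis, $\mathcal B$ has an accepting run of length at most $\ell=f^{2m}(s)$ that visits all states of $\pi$. Along this run all $d_i\le\hat s\ell$. By Lemma 5(2), $\mathcal A$ has an accepting run with the same values $d_i$.

Store all these values in the states, as in the first case of Lemma 3. The result has no clocks, and its size is elementary in $s+\ell$. The case $m=0$ now gives an accepting run of $\mathcal A$ of length at most $f(\ell)$. ∎

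*Proof of Theorem 1.* Propositions 1 and 2 produce, in elementary time, an equisatisfiable formula of $\mathcal G_\ge$ or $\mathcal G_\le$. Apply Lemma 1, and enumerate the runs of each automaton up to the length in Theorem 3. The time is bounded by a tower of exponentials of elementary height. ∎

## 7 Lower bounds

Fix $\bowtie$. The following lemma, proved in Appendix B, lets us work in $\mathcal G_\bowtie$.

**Lemma 6.** *Fix a finite list of regular constraints, up to renaming of variables. Satisfiability of $\mathcal G_\bowtie$ formulae using only these reduces, in elementary time, to satisfiability of $\mathsf{SLID}^{\sf sym}[\mathit{seg}_\bowtie]$.*

A *component* of a set is a maximal interval contained in it. The number of components is definable, being the cardinality of the set of their left ends. There is also a formula $\mathsf{Len}(X,t)$ saying that every component of $X$ has size $\bowtie t$.

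- For $\le$, say that $X=\emptyset$ or that all gaps of $[\min(X)-1,\max(X)+1]\setminus X$ are at most $t+1$.
- For $\ge$, let the components be $[a_1,b_1),[a_2,b_2),\dots$ in order. Say, for $r=0,1$, that all gaps of $\{a_j,b_j:j\equiv r \bmod 2\}$ are at least $t$. The extra gaps $a_{j+2}-b_j$ do no harm, since each spans a component.

We shall use the following observation.

> $(*)$ If $X$ has $n$ components, $\mathsf{Len}(X,t)$ holds and $|X|=nt$, then every component has size exactly $t$.

To apply it we must be able to express the product $nt$. A *$K$-multiplier* is a $\mathcal G_\bowtie$ formula $M_K(x,y)$ defining $\{(x,Kx):x\in\mathbb N\}$. It names the number $K$ through $M_K(1,y)$, and it makes $(*)$ available both for $t=K$ and for $n=K$.

A *counter machine* has a finite control and finitely many counters, initially zero. A transition may test counters for being zero or nonzero, and adds $-1$, $0$ or $1$ to each. A run is *$K$-bounded* if all counters stay in $[0,K-1]$. We call $[Kj,K(j+1))$ *row $j$*.

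**Lemma 7.** *Fix a counter machine, and let $K\ge2$. From a $K$-multiplier one obtains a formula with a free set variable $T_e$ for each transition $e$. It holds iff, for some $K$-bounded accepting run $e_0\cdots e_{\ell-1}$, each $T_e$ is the union of the rows $j$ with $e_j=e$. The formula results from substituting the multiplier into a template that depends only on the machine and $\bowtie$.*

*Proof.* By $(*)$ we can say that all components of a set have size $K$. Partition an interval with minimum 0 into two sets with this property. Their components are the rows $0,\dots,\ell$, for some $\ell$.

For each counter, guess a set with one element $c_j$ in each row $j\le\ell$. It represents the value $c_j-Kj$ after $j$ transitions. Guess a second set with one element $c_j^+$ in row $j+1$, for each $j<\ell$. For $r=0,1$, the intervals $[c_j,c_j^+)$ with $j\equiv r\bmod2$ are the components of their union. Requiring them to have size $K$ says exactly that $c_j^+=c_j+K$.

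The remaining conditions are regular:

- the $T_e$ partition rows $0,\dots,\ell-1$ into whole rows, following an accepting path of the control;
- $c_0$ is first in its row;
- the tests of $e_j$ hold, a counter being zero iff $c_j$ is first in its row;
- $c_{j+1}-c_j^+$ is the update made by $e_j$. ∎

Let $\mathrm{pr}(K)$ be the product of the primes below $K$.

**Lemma 8.** *There is a fixed template that, for every $K\ge3$, turns a $K$-multiplier into a $\mathrm{pr}(K)$-multiplier.*

*Proof.* Write $R=\mathrm{pr}(K)$. For each prime $p<K$, let $a_p\in[1,p-1]$ be the inverse of $R/p$ modulo $p$. Then $\sum_p a_pR/p$ is congruent to 1 modulo each of these primes, and hence modulo $R$. Therefore
$$\sum_{p<K}\frac{a_p}{p}=c+\frac1R,\tag{1}$$
where $c$ is a nonnegative integer smaller than the number of primes below $K$.

We describe a counter machine that does not depend on $K$. It guesses a number $z$, intended to be $K-1$, and goes through stages $p=0,\dots,z$. Each stage contains one nonempty stretch of designated *loop transitions*. Different stretches are separated by other transitions.

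If $p$ is not prime, the stretch has arbitrary length and is unmarked. If $p$ is prime, the machine first computes $a_p$ with respect to the primes up to $z$, and guesses $\varepsilon_p\in\{0,1\}$. Primality, products modulo $p$ and inverses modulo $p$ can all be computed by counting, with a fixed number of counters bounded by $z$.

The stretch for a prime consists of any positive number of *rounds* of $p$ transitions. In each round, exactly $a_p$ transitions are marked *plus*. If $\varepsilon_p=1$, all transitions of the stretch also carry the mark *minus*.

A round moves $a_p$ tokens one at a time between two counters, and then $p-a_p$ tokens between two others. The direction alternates from round to round. No additional transitions are needed, because zero tests are part of transitions.

Take the formula of Lemma 7 for this machine. Let $X$, $T_+$ and $T_-$ be the unions of the rows of the loop, plus and minus transitions. Require that $X$ has $K$ components, and that
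$$\mathsf{Len}(X,Ky),\qquad |X|=K\cdot Ky,\qquad |T_+|-|T_-|=Kx,\qquad 0<x<y.$$
All products here are expressed with the given multiplier. Quantify all variables but $x,y$ existentially.

The number of components forces $z=K-1$. By $(*)$, every stretch has exactly $y$ transitions. Equation (1) then gives
$$x=\sum_{p<K}\Big(\frac{a_p}{p}-\varepsilon_p\Big)y=\Big(\frac1R+c-\sum_{p<K}\varepsilon_p\Big)y .$$
Since $0<x<y$, the integer $c-\sum_p\varepsilon_p$ is zero. Thus $y=Rx$.

Conversely, let $x\ge1$ and $y=Rx$. Every prime $p<K$ divides $y$, so every stretch can have length $y$. Setting exactly $c$ of the $\varepsilon_p$ to 1 satisfies the formula. Finally, add the disjunct $x=y=0$. ∎

*Proof of Theorem 2.* By the prime number theorem, $\ln\mathrm{pr}(K)\sim K$. Fix $K_0\ge3$ such that $\mathrm{pr}(K)\ge2^K$ for all $K\ge K_0$, and put $K_{h+1}=\mathrm{pr}(K_h)$. Then $K_h\ge\exp_h(2)$. Starting from the linear equation $y=K_0x$ with $x\ge0$, Lemma 8 gives a $K_h$-multiplier of length $2^{O(h)}$. Its regular constraints come from a fixed list.

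Take any language in TOWER. By the standard simulation of Turing machines, it is decided by a fixed counter machine that receives an input word $v$ as a number $N_v$ in one counter. Its counters stay below $\exp_h(2)$, where $h$ is elementary in $|v|$.

Prefix this machine with a looping transition $e$ that loads the input counter. Apply Lemma 7 with the $K_h$-multiplier, and add $M_{K_h}(N_v,|T_e|)$. The resulting formula is satisfiable iff $v$ is accepted. Together with Lemma 6, this is an elementary reduction.

For $\mathit{seg}_=$, consider
$$d\ge1\wedge A'=\{\max(A)\}\wedge N'=\{0\}\wedge x=\max(N)\wedge y=\max(A)-\min(A)\wedge \mathit{seg}_=(E,A,N;F,A',N';d).$$
Given $d,x\ge1$, this is satisfiable iff $y=dx$. Separated copies with fresh set and location variables, together with linear equations, express any polynomial equation over the positive integers. Solvability of such equations is undecidable [15]. ∎

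The same formulae, with the last sentence of Lemma 1 and with Theorem 3, give the following.

**Corollary 1.** *For each $\bowtie$, the existence of a $\bowtie$-accepting run of a block automaton is TOWER-complete. It is decidable in elementary time for every fixed number of clocks.*

## 8 Conclusion

Under **C1**–**C7**, the difference bounds of linearly compositional set predicates may be made symbolic without losing decidability, provided that the symbolic step bounds all point the same way. Satisfiability is then TOWER-complete, and the proviso cannot be dropped.

Two questions remain open. Theorem 3 gives a tower of height $O(m)$ for $m$ clocks, whereas our lower bound spends $2^{O(h)}$ clocks on height $h$. Also, our hard predicates use a second set parameter to measure length, and we do not know the complexity for $\mathit{seg}_\bowtie$ without it.

## A Details of Section 6

*Proof of Lemma 1.* Rename the existentially quantified variables apart, drop their quantifiers, and pass to disjunctive normal form. Gaps are positive, so $\mathsf{gap}_\bowtie(S,t)$ is equivalent to $\mathsf{gap}_\bowtie(S,\max(t,0))$. After a case distinction we may therefore assume that the gap atoms of a disjunct are $\mathsf{gap}_\bowtie(S_i,x_i)$ with $x_i\ge0$, for $i=1,\dots,m$.

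Add an integer variable $o$ whose position will stand for 0. Take a finite automaton for the words satisfying all regular constraints of the disjunct. It is a product of one automaton per constraint, so its size is elementary if the constraints come from a fixed list. Regular constraints, cardinalities and gaps are all invariant under translation.

Let letters be read by edges of duration 0, and put one edge of duration 1 between successive letters. Let the states record which integer variables have been read. The value of $x$, that is, its position minus that of $o$, is the sum over the edges of duration 1 of
$$[x\text{ is unread}]-[o\text{ is unread}].$$
The cardinality $|S|$ is the number of letters containing $S$. Constants are placed on a fresh initial edge. Every linear expression in integer variables and cardinalities is thus a sum of edge weights.

Use $x_1,\dots,x_m$ as the first $m$ coordinates. Add a coordinate for each linear inequality, and two for each cardinality atom.

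Just after reading an element of $S_i$, the automaton guesses whether it is the last, and verifies the guess later. If it is not the last, the automaton enters $Q_i$, and leaves $Q_i$ just before reading the next element. Both moves use extra edges of duration and weight zero. The durations of the $i$-blocks are then the gaps of $S_i$. Finally, join the accepting states that lie in no $Q_i$ to a fresh final state. ∎

*Proof of Lemma 3.* Let $i$ be the tame clock. The automaton $\mathcal A'$ simulates $\mathcal A$ with extra information in its states. It has fresh initial and final states, attached by edges of duration 0, and constants are placed on the initial edge. For each state of $\pi$, add a coordinate equal to the number of visits to its copies, minus 1. Let $w_i$ denote the original $i$-th coordinate.

*Case $d_i(\pi)=c\le B$.* Store the duration of the current $i$-block, truncated at $c+1$. Allow the block to end only if that duration is $\bowtie c$. Add the coordinates $w_i-c$ and $c-w_i$.

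*Case $n_i(\pi)=c\le B$, for $\ge$.* Count the $i$-blocks in the state, and require exactly $c$ of them. For each $j\le c$, add a coordinate equal to the duration of the $j$-th block minus $w_i$.

*Case $n_i(\pi)=c\le B$, for $\le$.* Store a piece number in $[1,c]$. It may be incremented, by an edge of duration and weight zero, only at states outside $Q_i$. For each $j\le c$, add a coordinate equal to $w_i$ minus the duration of piece $j$.

In each case $\pi$ lifts to an accepting run, and the new conditions imply the condition on $i$-blocks. The other blocks keep their durations. Drop clock $i$ and renumber the coordinates. ∎

## B Details of Section 7

*Proof of Lemma 6.* We first express regular constraints through $\mathcal{PS}$ formulae, cardinalities and gap atoms. We then express the last two through lists.

**Intervals and progressions.** A nonempty set $I$ is an interval iff $|I|=\max(I)-\min(I)+1$. A nonempty set $R$ is a progression of step 3 iff $\mathsf{gap}_\bowtie(R,3)$ and $\max(R)-\min(R)=3(|R|-1)$.

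Call $Z$ *sparse* if it contains no two adjacent integers. This is $\mathsf{gap}_\ge(Z,2)$. For nonempty $Z$ it is also $\mathsf{gap}_\le(I\setminus Z,2)$, where $I=[\min(Z)-1,\max(Z)+1]$. So sparseness is expressible for either $\bowtie$.

**Shifts.** To express $A'=A+1$, guess progressions $R_0,R_1,R_2$ of step 3 and equal size, with $\min(R_r)=\min(R_0)+r$. Their union is an interval. Require $A$ and $A'$ to lie in it and to avoid its endpoints. With indices modulo 3, require the sets
$$(A\cap R_r)\cup(R_{r+1}\setminus A')\qquad\text{and}\qquad(R_r\setminus A)\cup(A'\cap R_{r+1})$$
to be sparse. The adjacent pairs in $R_r\cup R_{r+1}$ have the form $(v,v+1)$ with $v\in R_r$. These requirements therefore say exactly that $v\in A$ iff $v+1\in A'$.

**Regular constraints.** Take a finite automaton for the constraint. Guess an interval $[a,b]$ containing the values of all its free variables, and partition it into sets $X_e$, one for each transition $e$. In $\mathcal{PS}$, state that the letters at the positions in $X_e$ match $e$, that the transition at $a$ leaves an initial state, and that the transition at $b$ enters a final state. For every state $q$, require
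$$\Big(\bigcup_{e\text{ enters }q}X_e\setminus\{b\}\Big)+1=\bigcup_{e\text{ leaves }q}X_e\setminus\{a\}.$$
These conditions describe an accepting run.

**Lists.** Drop the existential quantifiers after renaming. For each gap or cardinality atom, add to $\Sigma$ an atom $\mathit{seg}_\bowtie(E,A,N;F,A',N';d)$ with fresh variables, and add $A'=\{\max(A)\}\wedge N'=\{1\}$ to $\Delta$. The possible values of $(A,N,d)$ are exactly those with
$$A\ne\emptyset,\qquad N=[1,|A|],\qquad \mathsf{gap}_\bowtie(A,d).$$
Every nonempty $A$ occurs, for a suitable $d$.

Replace $\mathsf{gap}_\bowtie(S,t)$ by $S=\emptyset\vee(S=A\wedge d=t)$. Replace $x=|S|$ by $(S=\emptyset\wedge x=0)\vee(S=A\wedge x=\max(N))$. The replaced atoms occur positively, and the lists can be placed at disjoint locations. Satisfiability is therefore preserved, and what remains is a $\mathcal{PS}$ formula, which we conjoin to $\Delta$. ∎
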